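\documentclass[12pt,runningheads]{llncs}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill$\qed$\doendproof}

\newcommand{\rmO}{\mathrm{O}}
\newcommand{\tO}{\widetilde{\mathrm{O}}}
\newcommand{\SSS}{\mathrm{SS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Computing the Exact Shapley--Shubik Index of a Player Faster Than Tabulating Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Computing the Exact Shapley--Shubik Index}
\institute{}
\maketitle

\begin{abstract}
The best known bound on the exact computation of the Shapley--Shubik index in a weighted majority game with $n$ players and quota $q\geq n$ is $\tO(n^2q)$ bit operations, even for one player.
This is the size of the table that counts coalitions by cardinality and weight.
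We show that, in every game, the index of a given player can be computed exactly in $\tO(n^{7/4}q)$ bit operations.
If the weights lie between $1$ and $q$ and no weight is shared by more than $\mu$ players, then $\tO(\mu^{1/2}n^{3/2}q)$ bit operations suffice for one player, and $\tO(\mu^{1/3}n^{5/3}q)$ suffice for all players.
The first of these two bounds also holds for the Deegan--Packel and Public Good indices.
All the algorithms are deterministic.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the number of bit operations needed to compute voting power exactly.
A weighted majority game has $n$ players with integer weights, and a set of players wins if its total weight reaches a quota $q$.
The \textit{Shapley--Shubik index}~\cite{ShapleyShubik} of a player is the probability that this player turns a losing set into a winning one when the players arrive in random order.
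Computing it is \#P-complete~\cite{DengP}, so one looks for pseudo-polynomial algorithms.

Since the work of Mann and Shapley~\cite{MannShapley}, the standard approach has been to tabulate the number of coalitions of each cardinality and each weight below $q$.
Kakimura and Terai~\cite{KT} recently obtained this table, and from it all the indices, in $\rmO(n+\min\{n,q\}\,q\log q)$ arithmetic operations.
They point out that the numbers involved can have $\Omega(n)$ bits, so that the cost is $\tO(n^2q)$ bit operations.
Here and below, $\tO$ hides factors polynomial in $\log(nq)$.
No algorithm that writes down the table can do much better, because the table can have $\Omega(n^2q)$ bits.\footnote{Let $16$ divide $n$, and take the weights $1,\dots,n$ with the simple majority quota. Choose $n/8$ of the pairs $\{i,n+1-i\}$ with $i\le n/4$, and add between $n/16$ and $n/8$ of the $n/2$ middle weights. This gives $\Omega(n^3)=\Omega(nq)$ entries of size $2^{\Omega(n)}$.}

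Our main contribution is to go below the size of the table by a polynomial factor.
We compute the exact index of a given player in $\tO(n^{7/4}q)$ bit operations, with no assumption on the game (Theorem~\ref{thm:main}).
The saving is larger when there are few ties.
Suppose that the weights lie between $1$ and $q$, and that each is held by at most $\mu$ players.
Then we need $\tO(\mu^{1/2}n^{3/2}q)$ bit operations for one player and $\tO(\mu^{1/3}n^{5/3}q)$ for all players (Theorem~\ref{thm:few}).
Kakimura and Terai also ask about the Deegan--Packel and Public Good indices.
The bound $\tO(\mu^{1/2}n^{3/2}q)$ for one player holds for these as well (Corollary~\ref{cor:dp}).
The comparison with~\cite{KT} is meant for $n=\rmO(q)$, which holds whenever the quota is a constant fraction of the total weight.

The algorithms rest on two ideas.
First, when the weights are distinct, the generating function has $n$-bit coefficients, but its value at a typical root of unity is only $2^{\tO(\sqrt n)}$.
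We therefore give each root of unity its own precision.
Second, weights held by many players destroy this cancellation, but there are few such weights.
We move them into the kernel of an integral for the index.
Integration by parts compresses the rest of the generating function at low precision, and the remaining integrals are computed from a differential system.

\subsection{Related work}\label{sec:related}

Dynamic programming for power indices is surveyed in~\cite{Matsui}.
Uno~\cite{Uno} computes the Shapley--Shubik and Deegan--Packel indices of all players in $\rmO(n^2q)$ arithmetic operations.
The algorithm of~\cite{KT} builds on the subset sum algorithm of Jin and Wu~\cite{JinWu}.
For very large weights there is the exponential algorithm of Klinz and Woeginger~\cite{KW}.
Generating functions have recently been applied to plurality voting by Sarpe et al.~\cite{Sarpe}.
The integral that we use is a form of Owen's multilinear extension~\cite{Owen}; see~\cite{Quadra} for its numerical quadrature in product games.

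Several of our tools come from other settings.
Grouping weights by magnitude and limiting the cardinality in each group follows Koiliaris and Xu~\cite{KX}.
Johansson varies the precision from term to term to compute partition numbers~\cite{JohP}, and combines numerical leading bits with modular information to compute coefficients of the $j$-function~\cite{JohJ}.
Those algorithms use convergent series for particular modular forms, whereas we use a second moment bound that holds for arbitrary weights.
Our integration by parts is a blockwise variant of Hermite reduction~\cite{BCCLX}.
The differential system is the classical Jordan--Pochhammer system~\cite{AK} restricted to a curve.
We solve it by the divide-and-conquer method of~\cite{BCOSSS}, with an additional argument at its resonances.

\section{Preliminaries}\label{sec:pre}

\subsection{Power Index}

Let $N=\{1,\dots,n\}$ be the set of players, with $n\geq2$, and let $w_p$ be the weight of player $p$.
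We write $w(S)=\sum_{p\in S}w_p$ and assume $w(N)\geq q$.
Deleting players of weight $0$ and lowering larger weights to $q$ does not change the indices of the remaining players.
Hence we assume $1\leq w_p\leq q$ throughout.

For $A\subseteq N$, define
\[
 f_A(x,y)=\prod_{i\in A}(1+yx^{w_i}).
\]
We write $[y^kx^t]f$ for the coefficient of $y^kx^t$ in $f$.
The number of losing sets of size $k$ that win when $p$ joins them is
\[
 \eta_{p,k}=\sum_{t=q-w_p}^{q-1}[y^kx^t]f_{N\setminus\{p\}},
\]
and the Shapley--Shubik index $\SSS_p$ is given by
\begin{equation}\label{eq:ss}
 n!\cdot\SSS_p=\sum_{k=0}^{n-1}k!\,(n-1-k)!\,\eta_{p,k}.
\end{equation}

A winning set is \textit{minimal} if all its proper subsets lose.
Let $\mathcal M$ be the family of minimal winning sets, and let $\mathcal M_p$ consist of those that contain $p$.
The \textit{Deegan--Packel index} of $p$ is $|\mathcal M|^{-1}\sum_{S\in\mathcal M_p}1/|S|$.
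The \textit{Public Good index} of $p$ is $|\mathcal M_p|/\sum_{S\in\mathcal M}|S|$.

\subsection{Polynomial Arithmetic}

From now on, time means bit operations on a random access machine with logarithmic cost.
Products of dense polynomials in one or two variables over $\mathbb Z/m\mathbb Z$, reduction of an integer modulo many primes, and Chinese remaindering take time linear in the size of the data, up to logarithmic factors.
Over any commutative ring, $\tO(m)$ ring operations suffice to evaluate a polynomial of degree $m$ at $m$ points, or to put a sum of $m$ fractions with linear denominators over a common denominator.
See~\cite{GG} for these facts.

The \textit{norm} $\|f\|$ of a polynomial is the sum of the absolute values of its coefficients.
Errors are measured in this norm.
A root of unity of order polynomial in $nq$ can be computed to $b$ bits in $\tO(b)$ time~\cite{Brent}.

\begin{lemma}[{Moroz~\cite[Proposition 1 and Theorem 2]{Moroz}}]\label{lem:num}
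Let $f,g\in\mathbb C[y]$ have degree less than $m$ and norm at most $2^b$, where $b\geq1$.
The product $fg$, and the values of $f$ at any $m$ points of the unit disk, can be computed with error $2^{-b}$ in $\tO(mb)$ time.
\end{lemma}

This includes the discrete Fourier transform.
The next lemma controls the errors in a computation of small depth.

\begin{lemma}\label{lem:err}
Consider a computation on polynomials of depth $\delta$.
Suppose that each step is a sum, a possibly truncated product, or a multiplication of the individual coefficients by given integers of absolute value at most $2^b$.
Suppose that all exact operands have norm at most $2^b$.
If each input and each step introduces an error of at most $2^{-b-(b+3)\delta}$, then every result has error at most $2^{-b}$.
\end{lemma}
\begin{proof}
Let $\gamma\leq1$ bound the errors of the operands of a step and the error introduced by that step.
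The result has error at most $(2^{b+1}+2)\gamma\leq2^{b+3}\gamma$.
The claim follows by induction on the depth.
\end{proof}

\section{Computing the index with few ties}\label{sec:few}

In this section we prove the following theorem.
Lemmas~\ref{lem:moment} and~\ref{lem:eval} will also be used for arbitrary games.

\begin{theorem}\label{thm:few}
Suppose that $1\le w_p\le q$ for all $p$, and that no weight is held by more than $\mu\leq n$ players.
\begin{enumerate}
\item The Shapley--Shubik index of a given player can be computed exactly in $\tO(\mu^{1/2}n^{3/2}q)$ time.
\item The Shapley--Shubik indices of all players can be computed exactly in $\tO(\mu^{1/3}n^{5/3}q)$ time.
\end{enumerate}
\end{theorem}

Put $\Delta=2q(1+\lfloor\log_2q\rfloor)$, and let $M$ be the least power of two greater than $\Delta+4q$.
Thus $M=\tO(q)$.
The letter $\omega$ ranges over the $M$-th roots of unity, and $\E$ denotes the average over $\omega$.
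Define $\psi_p(\omega)=\sum_{t=q-w_p}^{q-1}\omega^{-t}$.
This geometric sum has absolute value at most $q$ and can be computed to $b$ bits in $\tO(b)$ time.
Every polynomial $F(x)$ of degree less than $M$ satisfies
\begin{equation}\label{eq:extract}
 \sum_{t=q-w_p}^{q-1}[x^t]F=\E\,\psi_p(\omega)F(\omega).
\end{equation}

For $A\subseteq N$, let $V(A)$ be the number of ordered pairs $(i,i')\in A^2$ with $w_i=w_{i'}$.
Under the assumption of Theorem~\ref{thm:few}, we have $V(A)\leq\mu n$.

\begin{lemma}\label{lem:moment}
For every $A\subseteq N$, it holds that $\E\bigl(\log\|f_A(\omega,\cdot)\|\bigr)^2=\rmO(V(A)\log^2n)$.
\end{lemma}
\begin{proof}
We may assume that $A$ is not empty.
Let $r=\exp(-1/n)$ and $a(x)=\sum_{i\in A}x^{w_i}$.
For $|z|=1$ we have $|1+rz|^2=(1-r)^2+r|1+z|^2\geq r|1+z|^2$.
Hence, for $|y|=1$,
\[
 \ln|f_A(\omega,y)|\leq\frac12+\sum_{i\in A}\ln|1+ry\omega^{w_i}|
 \leq\frac12+\sum_{j\geq1}\frac{r^j}{j}|a(\omega^j)|.
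\]
The constant coefficient of $f_A(\omega,\cdot)$ is $1$, and no coefficient exceeds the maximum modulus on the unit circle.
Therefore
\begin{equation}\label{eq:logbound}
 0\leq\ln\|f_A(\omega,\cdot)\|\leq\ln(n+1)+\frac12+\sum_{j\geq1}\frac{r^j}{j}|a(\omega^j)|.
\end{equation}

Let $c=\gcd(j,M)$.
By orthogonality, $\E|a(\omega^j)|^2$ counts the pairs $(i,i')\in A^2$ with $w_i\equiv w_{i'}\pmod{M/c}$.
Each residue class contains at most $c$ distinct weights, so the Cauchy--Schwarz inequality bounds this count by $cV(A)$.
Writing $j=2^hi$ with $i$ odd, we obtain
\[
 \sum_{j\geq1}\frac{r^j}{j}\sqrt{\gcd(j,M)}\leq\sum_{h\geq0}2^{-h/2}\sum_{i\geq1}\frac{r^i}{i}=\rmO(\log n).
\]
The lemma follows by applying Minkowski's inequality to~\eqref{eq:logbound}.
\end{proof}

The degree of $f_A$ in $x$ may be much larger than $M$, so we truncate it.
The \textit{scale} $h$ consists of the weights in $[2^h,2^{h+1})$, for $0\le h\le\log_2q$.
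Let $A_h$ be the set of players of $A$ in this scale, put $\kappa_h=\lfloor q/2^h\rfloor$, and define
\[
 G_A=\prod_h\bigl(f_{A_h}\bmod y^{\kappa_h+1}\bigr).
\]
Every discarded term has degree greater than $q$ in $x$, and every factor has degree at most $2q$ in $x$.
Hence
\begin{equation}\label{eq:G}
 G_A\equiv f_A\pmod{x^q},\qquad\deg_xG_A\leq\Delta,\qquad\deg_yG_A\leq|A|,\qquad\|G_A\|\leq2^n.
\end{equation}
Given an integer $K\geq0$, we call the scale $h$ \textit{fine} if $\kappa_h>K$, and \textit{coarse} otherwise.
For $K=0$ all scales are fine.

\begin{lemma}\label{lem:eval}
Let $A\subseteq N$, and let $A'$ be the set of players of $A$ in fine scales.
We can compute positive integers $b(\omega)$, each in $\tO(nb(\omega))$ time, with the following properties.
\begin{enumerate}
\item $\E\,b(\omega)^2=\tO(V(A')+K^2+1)$, and $\|G_A(\omega,\cdot)\|\leq2^{b(\omega)}$.
\item For every $b\geq b(\omega)$, the polynomial $G_A(\omega,\cdot)$ can be computed with error $2^{-b}$ in $\tO(nb)$ time.
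\end{enumerate}
Moreover, $G_A(x,y)$ can be computed modulo $2^B$ in $\tO(nqB)$ time.
\end{lemma}
\begin{proof}
We may assume that $A$ is not empty.
Sort $A$ by non-increasing weight.
Multiply the factors of each scale $h$ along a balanced binary tree, modulo $y^{\kappa_h+1}$.
Then multiply the results along one more balanced tree.
The whole tree has depth $\delta=\rmO(\log n)$.
The polynomial $G_u$ at a node $u$ with $m$ leaves has degree at most $m$ in $y$ and at most $\Delta$ in $x$.
This proves the last statement.

Let $\beta(\omega)=\max_u\log_2\|G_u(\omega,\cdot)\|$.
Truncation does not increase the norm, so Lemma~\ref{lem:moment} applies to each node inside a fine scale.
Such nodes at one depth correspond to disjoint subsets of $A'$, whose values of $V$ sum to at most $V(A')$.
A node inside a coarse scale has norm at most $(n+1)^K$.
Every other node is a product of $\rmO(\log 2q)$ nodes of these two kinds.
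Bounding a maximum of squares by their sum, we obtain $\E\,\beta^2=\tO(V(A')+K^2)$.

If $b\geq\max\{1,\beta(\omega)\}$, then Lemmas~\ref{lem:num} and~\ref{lem:err} evaluate all nodes with error $2^{-b}$ in $\tO(nb)$ time.
To find such a $b$, run this computation for $b=1,2,4,\dots$.
Estimate the norm of each computed polynomial to within $1/2$, and abort the run if an estimate exceeds $2^b-1$.
If a run is not aborted, induction from the leaves shows that all exact norms are at most $2^b$.
No run with $b\geq\beta(\omega)+2$ is aborted.
The first successful value $b(\omega)$ thus satisfies $\beta(\omega)\leq b(\omega)\leq2\beta(\omega)+4$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:few}~(1)]
Apply Lemma~\ref{lem:eval} with $A=N\setminus\{p\}$ and $K=0$.
By~\eqref{eq:extract} and~\eqref{eq:G},
\[
 \eta_{p,k}=\E\,\psi_p(\omega)[y^k]G_A(\omega,y).
\]
For each $\omega$, we compute these $n$ summands with error $1/4$ in $\tO(nb(\omega))$ time.
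We add them in increasing order of $b(\omega)$, so that the partial sums also have $\tO(b(\omega))$ bits.
Rounding the averages gives every $\eta_{p,k}$.
Since $\E\,b(\omega)=\tO(\sqrt{\mu n})$, this takes $\tO(nq\sqrt{\mu n})$ time.
Evaluating~\eqref{eq:ss} takes $\tO(n^2)$ time, which is within the bound because $n\leq\mu q$.
\end{proof}

For all players, we use the roots of unity only to obtain leading bits.
Let $G=G_N$ and $L=\lceil(\mu n^2)^{1/3}\rceil$, so that $\sqrt{\mu n}\leq L\leq n$.
Divide $\{0,\dots,n-1\}$ into $\rmO(n/L)$ intervals of length at most $L$.
On an interval $I=\{a,\dots,a'\}$, write
\[
 k!\,(n-1-k)!=C_I\,c_k,\qquad C_I=a!\,(n-1-a')!.
\]
Then $c_k$ is a positive integer not exceeding $n^L$.
By~\eqref{eq:ss}, it suffices to find the integers $Z_{p,I}=\sum_{k\in I}c_k\eta_{p,k}$.

Let $p$ be in scale $h$.
The polynomial $G\cdot\sum_{j=0}^{\kappa_h}(-yx^{w_p})^j$ is congruent to $f_{N\setminus\{p\}}$ modulo $x^q$, and its degree in $x$ is less than $M$.
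Hence $Z_{p,I}=\E\,\zeta_{p,I}(\omega)$, where
\begin{equation}\label{eq:zeta}
 \zeta_{p,I}(\omega)=\psi_p(\omega)\sum_{j=0}^{\min\{\kappa_h,n-1\}}(-\omega^{w_p})^j\sum_{k\in I}c_k\,[y^{k-j}]G(\omega,y).
\end{equation}
The algorithm treats one player of each weight, as follows.

\begin{description}
\item[Step 1.] Compute $b(\omega)$ for $A=N$ and $K=0$. Call $\omega$ \textit{major} if $b(\omega)>L$.
\item[Step 2.] For all $p$ and $I$, compute $M^{-1}\sum_{\omega\text{ major}}\zeta_{p,I}(\omega)$ with error $1$.
\item[Step 3.] Compute all $Z_{p,I}$ modulo $2^B$, where $B=\lceil\log_2(qn^{L+1}2^L)\rceil+3$.
\item[Step 4.] Recover the integers $Z_{p,I}$, and output $\sum_IC_IZ_{p,I}/n!$.
\end{description}

\begin{proof}[of Theorem~\ref{thm:few}~(2)]
By~\eqref{eq:zeta}, we have $|\zeta_{p,I}(\omega)|\leq qn^{L+1}2^{b(\omega)}$.
The result of Step~2 is therefore within $2^{B-2}$ of $Z_{p,I}$.
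Together with the residue from Step~3, it determines $Z_{p,I}$.

Step~1 takes $\tO(nq\sqrt{\mu n})$ time.
For Step~2, fix a major $\omega$ and an interval $I$.
One polynomial product gives the inner sums in~\eqref{eq:zeta} for all $j$.
One multipoint evaluation per scale then gives the outer sums for all $p$.
Since $b(\omega)>L$, this takes $\tO(nb(\omega))$ time by Lemma~\ref{lem:num}.
We again add in increasing order of $b(\omega)$.
By Lemma~\ref{lem:eval},
\[
 \sum_{\omega\text{ major}}b(\omega)\leq\frac1L\sum_\omega b(\omega)^2=\tO(\mu nq/L).
\]
Thus Step~2 takes $\tO(\mu n^3q/L^2)=\tO(nqL)$ time.

In Step~3, we compute $G$ modulo $2^B$ by Lemma~\ref{lem:eval}, and then $\bar G=G/(1-x)\bmod x^q$ by prefix sums.
As in~\cite{KT}, we use
\[
 \eta_{p,k}=\sum_{0\leq j\leq q/w_p}(-1)^j\bigl([y^{k-j}x^{q-1-jw_p}]\bar G-[y^{k-j}x^{q-1-(j+1)w_p}]\bar G\bigr).
\]
Over all $k$ and all distinct weights, these sums have $\rmO(n\sum_{w\leq q}q/w)=\tO(nq)$ terms.
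So Step~3 takes $\tO(nqB)=\tO(nqL)$ time.
Step~4 handles $\rmO(qn/L)$ integers of $\tO(n)$ bits, and $n/L\leq L$.
The total time is $\tO(nqL)$.
\end{proof}

\begin{corollary}\label{cor:dp}
Under the assumptions of Theorem~\ref{thm:few}, the Deegan--Packel and Public Good indices of a given player can be computed exactly in $\tO(\mu^{1/2}n^{3/2}q)$ time.
\end{corollary}
\begin{proof}
It suffices to count, for each size, the minimal winning sets contained in $A=N$ and in $A=N\setminus\{p\}$.
Use the order and the tree from Lemma~\ref{lem:eval}, with $K=0$, and let $A_{<j}$ be the set of predecessors of $j$.
A set $S$ with last member $j$ is minimal winning exactly when $q-w_j\leq w(S\setminus\{j\})<q$.
By~\eqref{eq:extract}, the number of such sets of size $k+1$ is
\[
 \E\,[y^k]\sum_{j\in A}\psi_j(\omega)\,G_{A_{<j}}(\omega,y).
\]
Put $E_u=\psi_j(\omega)$ at the leaf $u$ of player $j$.
At a node $u$ with left child $u'$ and right child $u''$, put $E_u=E_{u'}+G_{u'}(\omega,y)E_{u''}$, truncated in the same way as $G_u$.
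The value at the root is the above sum over $j$.
All $E_u$ have norm at most $q(1+2^{b(\omega)})^\delta$.
By Lemma~\ref{lem:err}, the root can be computed with error $1/4$ in $\tO(nb(\omega))$ time.
We finish as in the proof of Theorem~\ref{thm:few}~(1).
\end{proof}

\section{Computing the index with arbitrary ties}\label{sec:main}

Theorem~\ref{thm:few} saves nothing when a constant fraction of the players have the same weight.
We now remove the dependence on $\mu$ for one player.

\begin{theorem}\label{thm:main}
For every weighted majority game with $n$ players and quota $q$, the Shapley--Shubik index of a given player can be computed exactly by a deterministic algorithm in $\tO(n^{7/4}q)$ time.
\end{theorem}

\subsection{Algorithm}

Fix the player $p$, and let $K=\lceil n^{3/4}\rceil$.
Call a weight \textit{popular} if it lies in a fine scale and is held by more than $\sqrt n$ players of $N\setminus\{p\}$.
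Let $v_1<\dots<v_d$ be the popular weights, with multiplicities $m_1,\dots,m_d$ in $N\setminus\{p\}$.
Then
\begin{equation}\label{eq:popular}
 d\leq\sqrt n\leq K,\qquad m_l\geq2,\qquad v_l<2q/K\qquad(1\leq l\leq d).
\end{equation}
Let $A$ be the set of the other players of $N\setminus\{p\}$, and put $g=|A|$ and $G=G_A$.
The players of $A$ in fine scales have $V\leq n^{3/2}$, so Lemma~\ref{lem:eval} gives $\E\,b(\omega)=\tO(K)$.

Set $v_0=0$, $m_0=-n-1$ and $z_l=x^{v_l}$.
With a prime denoting the derivative in $y$, define
\[
 \rho=\prod_{l=0}^d(1+yz_l)^{m_l},\qquad Q=\prod_{l=0}^d(1+yz_l),\qquad P=Q\rho'/\rho.
\]
Then $P$ is an integer polynomial of degree at most $d$ in $y$.
The rational function $\rho$ has degree $\sum_lm_l=-g-2$ in $y$.
We also write $H=(1+y)^{n+1}\rho$ for the product over the popular weights.
Recall the beta integral
\begin{equation}\label{eq:beta}
 \int_0^\infty\frac{y^k\,dy}{(1+y)^\nu}=\frac{k!}{(\nu-1)(\nu-2)\cdots(\nu-1-k)}\qquad(\nu>k+1).
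\end{equation}
For $\nu=n+1$ it equals $k!(n-1-k)!/n!$.
Since $GH\equiv f_{N\setminus\{p\}}\pmod{x^q}$, equation~\eqref{eq:ss} becomes
\begin{equation}\label{eq:integral}
 \SSS_p=\sum_{t=q-w_p}^{q-1}[x^t]\int_0^\infty G\rho\,dy.
\end{equation}

Divide $\{0,\dots,g\}$ into $\rmO(n/K)$ intervals of length at most $K$.
For such an interval $I=\{a,\dots,e-1\}$, let $G^I=\sum_{k\in I}y^k[y^k]G$ and $\pi_I=(a+1)(a+2)\cdots e$.
Working with power series in $y$, define
\begin{equation}\label{eq:US}
 U_I=\Bigl(\rho^{-1}\int_0^yG^I\rho\Bigr)\bmod y^{e+1},\qquad
 S_I=y^{-e}\bigl(QG^I-QU_I'-PU_I\bigr).
\end{equation}
The next lemma replaces the up to $K$ coefficients of $G^I$ by the $d+1$ coefficients of $S_I$.

\begin{lemma}\label{lem:reduce}
The expression $\pi_IS_I$ is a polynomial in $\mathbb Z[x,y]$, of degree at most $d$ in $y$ and less than $M$ in $x$.
Moreover,
\begin{equation}\label{eq:reduced}
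 \int_0^\infty G^I\rho\,dy=\sum_{l=0}^d\frac{z_l^d\,S_I(x,-1/z_l)}{\prod_{j\neq l}(z_l-z_j)}\,J_{e,l},
 \qquad\text{where}\quad J_{e,l}=\int_0^\infty\frac{y^e\rho}{1+yz_l}\,dy.
\end{equation}
\end{lemma}
\begin{proof}
By definition, $(U_I\rho)'\equiv G^I\rho\pmod{y^e}$.
Multiplying by $Q/\rho$ shows that $QG^I-QU_I'-PU_I$ is divisible by $y^e$.
Its degree in $y$ is at most $e+d$, so $S_I$ is a polynomial of degree at most $d$ in $y$.

Both $\rho$ and $\rho^{-1}$ lie in $\mathbb Z[x][[y]]$.
The integration in~\eqref{eq:US} divides each relevant coefficient by one of $a+1,\dots,e$.
Hence $\pi_IS_I$ has integer coefficients.
The coefficient $[y^k]\rho^{\pm1}$ has degree at most $kv_d$ in $x$, and $P$ and $Q$ have degree at most $dv_d$ in $x$.
By~\eqref{eq:popular}, we obtain $\deg_xS_I\leq\Delta+(K+d)v_d\leq\Delta+4q<M$.

We have $G^I\rho=(U_I\rho)'+y^eS_I\rho/Q$.
The function $U_I\rho$ vanishes at $0$.
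It also vanishes at infinity, since its degree is at most $e-g-2\leq-1$.
Now~\eqref{eq:reduced} follows by integrating and expanding $S_I/Q$ in partial fractions.
\end{proof}

Because the intervals are short, this reduction needs only $\tO(K)$ additional bits of precision.

\begin{lemma}\label{lem:compress}
All the polynomials $\pi_IS_I$ can be computed exactly in $\tO(n^{7/4}q)$ time.
Their coefficients have $\tO(n)$ bits.
\end{lemma}
\begin{proof}
Each of $\rho^{\pm1}$ and $H^{\pm1}$ is a product of at most $2n$ factors $(1+yz_l)^{\pm1}$.
Modulo $y^{K+1}$, any such product has norm at most $\binom{2n+K}{K}\leq(3n)^K$.
This holds both in two variables and after substituting $x=\omega$.
The quantities $\|P\|$, $\|Q\|$ and $\pi_I$ are also $2^{\tO(K)}$.
Since $G^I$ is divisible by $y^a$, formula~\eqref{eq:US} uses $\rho^{\pm1}$ only modulo $y^{K+1}$.
By~\eqref{eq:G}, it follows that $\|\pi_IS_I\|=2^{\tO(n)}$.

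Fix $\omega$ and substitute $x=\omega$.
Compute $G$ by Lemma~\ref{lem:eval}.
Compute $H\bmod y^{K+1}$, $Q$ and $P$ along balanced trees, and $H^{-1}\bmod y^{K+1}$ by Newton iteration.
Multiplying by $(1+y)^{\mp(n+1)}$ gives $\rho^{\pm1}\bmod y^{K+1}$.
For each $I$, after removing a power of $y$, the evaluation of $\pi_IS_I$ from~\eqref{eq:US} takes a constant number of steps on polynomials of degree $\rmO(K)$.
This computation has depth $\rmO(\log n)$, its polynomials have $\tO(n)$ coefficients in total, and their exact norms are at most $2^{b(\omega)+\tO(K)}$.
By Lemmas~\ref{lem:num} and~\ref{lem:err}, we obtain all $\pi_IS_I(\omega,\cdot)$ with error $1/8$ in $\tO(n(b(\omega)+K))$ time.
Summed over $\omega$, this is $\tO(nKq)$.

There are $\rmO((d+1)n/K)=\rmO(n^{3/4})$ polynomials $[y^k]\pi_IS_I\in\mathbb Z[x]$.
Each has degree less than $M$, and we know its values at all $\omega$ with error $1/8$.
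The inverse Fourier transform is an average, so it does not increase this error.
We compute it with a further error of $1/8$ in $\tO(nM)$ time per polynomial, and round the coefficients to integers.
\end{proof}

By~\eqref{eq:beta}, each $J_{e,l}$ is a polynomial in $x$ with rational coefficients whose denominators have no prime factor above $n+1$.
We compute these polynomials modulo primes by the following theorem, whose proof is given in Section~\ref{sec:ode}.

\begin{theorem}\label{thm:ode}
Let $1\leq e\leq g+1$, and let $\pp>5nq$ be a prime.
Then $J_{e,0},\dots,J_{e,d}$ can be computed modulo $\pp$ and $x^{3q}$ with $\tO((d+1)q)$ operations in $\mathbb F_\pp$.
\end{theorem}

The whole algorithm is as follows.

\begin{description}
\item[Step 1.] Compute the integer polynomials $\pi_IS_I$.
\item[Step 2.] Find the first $n$ primes greater than $5nq$, and reduce these polynomials modulo each of them.
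\item[Step 3.] For each of these primes, compute $n!\cdot\SSS_p$ modulo the prime by~\eqref{eq:integral} and~\eqref{eq:reduced}.
\item[Step 4.] Recover $n!\cdot\SSS_p$ by Chinese remaindering.
\end{description}

\begin{proof}[of Theorem~\ref{thm:main}]
The integer $n!\cdot\SSS_p$ lies between $0$ and $n!$, and the product of the primes is larger.
Each $\pi_I$ is invertible modulo each prime.
So the output is correct.

Step~1 takes $\tO(n^{7/4}q)$ time by Lemma~\ref{lem:compress}.
By Chebyshev's bounds the primes are of size $\tO(nq)$, and a sieve finds them in $\tO(nq)$ time.
Step~2 then reduces $\tO(n^{3/4}q)$ integers, in $\tO(n)$ time each.

For Step~3, fix a prime $\pp$ and an interval $I$.
The numerators in~\eqref{eq:reduced} are the values of the polynomial $Y^dS_I(x,-1/Y)$ at $Y=z_0,\dots,z_d$.
The denominators are the values of the derivative of $\prod_j(Y-z_j)$ at the same points.
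Multipoint evaluation over $\mathbb F_\pp[x]/(x^{5q})$ gives all of them in $\tO((d+1)q)$ time.
The lowest term of each denominator is $\pm x^i$ with $i\leq dv_d<2q$.
Hence these values, together with $J_{e,l}\bmod x^{3q}$ from Theorem~\ref{thm:ode}, determine every summand as a Laurent series up to the term $x^{q-1}$.
Each summand takes one division and one product of series of length $\rmO(q)$.
Over all primes and intervals, Step~3 takes
\[
 \tO\bigl(n\cdot(n/K)\cdot(d+1)q\bigr)=\tO(n^{7/4}q)
\]
time.
Step~4 takes $\tO(n)$ time.
\end{proof}

\subsection{The Differential System}\label{sec:ode}

It remains to prove Theorem~\ref{thm:ode}.
Fix $e$, and write $J_l=J_{e,l}$, $\varphi_l=y^e\rho/(1+yz_l)$ and $\vartheta=x\,\partial/\partial x$.
Consider the system
\begin{equation}\label{eq:system}
 \vartheta X_l=-(e+1)v_lX_l+\sum_{j\neq l}m_j(v_j-v_l)\frac{z_j}{z_j-z_l}(X_l-X_j)\qquad(0\leq l\leq d).
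\end{equation}
Its coefficients lie in $\mathbb Z[[x]]$.
The \textit{perturbed system} is obtained by replacing $m_0$ with $m_0+\eps$.

\begin{lemma}\label{lem:system}
The perturbed system has a solution over $\mathbb F_\pp[\eps]/(\eps^2)$ of the form $X=J+\eps Z$, where $Z$ is a vector of polynomials over $\mathbb F_\pp$, such that
\begin{equation}\label{eq:initial}
 [x^0]X_0=\frac{e!}{(n+1-\eps)(n-\eps)\cdots(n+1-e-\eps)}.
\end{equation}
\end{lemma}
\begin{proof}
Logarithmic differentiation gives
\[
 \vartheta\varphi_l-v_l(y\varphi_l)'=\varphi_l\Bigl(-(e+1)v_l+\sum_{j\neq l}m_j(v_j-v_l)\frac{yz_j}{1+yz_j}\Bigr).
\]
We also have
\[
 \varphi_l\,\frac{yz_j}{1+yz_j}=\frac{z_j}{z_j-z_l}(\varphi_l-\varphi_j).
\]
Thus $(\varphi_l)_l$ satisfies~\eqref{eq:system} up to the terms $v_l(y\varphi_l)'$.
For real $\eps$, the same calculation applies to $(1+y)^\eps\varphi_l$ and the perturbed system.
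The function $y\varphi_l$ vanishes at $0$ and has degree $e-g-2\leq-1$.
So, for $|\eps|<1$, the integrals $\int_0^\infty(1+y)^\eps\varphi_l\,dy$ solve the perturbed system.

By~\eqref{eq:beta}, these integrals are polynomials in $x$.
Their coefficients are integer combinations of reciprocals of products of factors $i-\eps$ with $1\leq i\leq n+1$.
We may therefore reduce them modulo $\eps^2$ and $\pp$.
Equation~\eqref{eq:initial} is~\eqref{eq:beta} with $k=e$ and $\nu=n+2-\eps$.
\end{proof}

Order the \textit{positions} $(i,l)$ of the coefficients $[x^i]X_l$ lexicographically.
At $x=0$, the series $z_j/(z_j-z_l)$ equals $1$ if $j<l$, and $0$ if $j>l$.
Comparing coefficients in the perturbed system therefore gives
\begin{equation}\label{eq:rec}
 (i-\lambda_l+\eps v_l)\,[x^i]X_l=r_{i,l},\qquad
 \lambda_l=-(e+1)v_l+\sum_{j<l}m_j(v_j-v_l),
\end{equation}
where $r_{i,l}$ depends only on earlier positions.
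We have $\lambda_0=0$.
For $l\geq1$,
\[
 \lambda_l=\Bigl(n-e-\sum_{1\leq j<l}m_j\Bigr)v_l+\sum_{1\leq j<l}m_jv_j.
\]
Since $n-e\geq m_1+\dots+m_d$, this shows that $0<\lambda_l\leq nq$.

Without the perturbation, equation~\eqref{eq:rec} would not determine the coefficient at the resonant position $(\lambda_l,l)$.
The next lemma will show that a perturbation of first order is enough for all $d$ resonances.

\begin{lemma}\label{lem:homog}
Let $1\leq s\leq d$ and $\lambda_s<3q$.
The unperturbed system~\eqref{eq:system} has a solution $Y^{(s)}$ over $\mathbb F_\pp[x]/(x^{3q})$ whose first non-zero coefficient is at position $(\lambda_s,s)$.
\end{lemma}
\begin{proof}
For real $0<x<1$, define $Y^{(s)}_l=\int_{-\infty}^{-1/z_s}\varphi_l\,dy$.
The path avoids $y=-1$, the only pole of $\varphi_l$.
Since $m_s\geq2$, every $\varphi_l$ vanishes at $y=-1/z_s$.
So neither differentiation in $x$ nor integration of $(y\varphi_l)'$ produces a boundary term.
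By the identities in the proof of Lemma~\ref{lem:system}, the vector $Y^{(s)}$ solves~\eqref{eq:system}.

Fix $l$.
Let $\bar m_l=m_l-1$, and $\bar m_j=m_j$ for $j\neq l$.
These exponents sum to $-g-3$, and only $\bar m_0$ is negative.
The substitution $y=-1/(tz_s)$ gives
\[
 Y^{(s)}_l=\pm x^{\lambda_s+\max\{0,v_s-v_l\}}\int_0^1t^{g+1-e}(1-t)^{\bar m_s}
 \prod_{j<s}(1-tx^{v_s-v_j})^{\bar m_j}\prod_{j>s}(t-x^{v_j-v_s})^{\bar m_j}\,dt.
\]
The expansion of the integrand in $x$ converges uniformly in $t$.
Its coefficient of $x^i$ is an integer polynomial in $t$ of degree at most $n+i$.
As $\pp>n+3q$, we can reduce $Y^{(s)}$ modulo $x^{3q}$ and $\pp$.

The formula shows that all coefficients before position $(\lambda_s,s)$ vanish.
The coefficient at that position is
\[
 \pm\int_0^1t^\alpha(1-t)^{m_s-1}\,dt=\pm\frac{\alpha!\,(m_s-1)!}{(\alpha+m_s)!},\qquad\alpha=g+1-e+\sum_{j>s}m_j.
\]
It is non-zero modulo $\pp$, because $\alpha\geq0$ and $\alpha+m_s\leq n$.
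\end{proof}

We also need to apply the system quickly.
The following is the usual method for Cauchy matrices~\cite{Gerasoulis}, arranged so that it divides only by units.

\begin{lemma}\label{lem:cauchy}
Given $X_0,\dots,X_d$ in $R=\mathbb F_\pp[\eps,x]/(\eps^2,x^\ell)$, the right-hand sides of the perturbed system can be computed with $\tO((d+1)\ell)$ operations in $\mathbb F_\pp$.
\end{lemma}
\begin{proof}
After expanding $(v_j-v_l)(X_l-X_j)$, it suffices to compute $\sum_{j\neq l}c_jz_j/(z_j-z_l)$ for all $l$, for four vectors $c\in R^{d+1}$.
Split the indices into two halves, the lower of which ends at $s$, and put $a_j=x^{|v_j-v_s|}$.
Then
\[
 \frac{z_j}{z_j-z_l}=
 \begin{cases}
 1/(1-a_ja_l)&\text{if }j\leq s<l,\\
 1-1/(1-a_ja_l)&\text{if }l\leq s<j.
 \end{cases}
\]
Put the sum of $c_j/(1-a_jY)$ over one half on a common denominator.
Evaluate the numerator and the denominator at $Y=a_l$ for all $l$ in the other half.
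The values of the denominator are $1$ modulo $x$, and hence are units of $R$.
This gives the contributions between the two halves with $\tO(d+1)$ operations in $R$.
The contributions within each half are computed recursively.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ode}]
We work over $\mathbb F_\pp[\eps]/(\eps^2)$ and fill the positions $(i,l)$ with $i<3q$ in order, starting with~\eqref{eq:initial}.
The invariant is that the entries computed so far agree with some solution modulo $x^{3q}$ of the perturbed system of the form $J+\eps Z$.
It holds at the start by Lemma~\ref{lem:system}.

Suppose first that $i\neq\lambda_l$.
Then $0<|i-\lambda_l|<\pp$, so~\eqref{eq:rec} has a unique solution.
We take it, and the invariant is preserved.

Suppose next that $i=\lambda_l$ and $l\geq1$.
By the invariant and~\eqref{eq:rec}, we have $r_{i,l}=\eps v_l[x^i]J_l$.
Since $0<v_l<\pp$, we can read off $[x^i]J_l$, and we store it with $\eps$-part zero.
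The vector $\eps Y^{(l)}$ solves the perturbed system, because $\eps^2=0$.
By Lemma~\ref{lem:homog}, subtracting a suitable multiple of $Y^{(l)}$ from $Z$ makes $[x^i]Z_l$ zero and changes no earlier position.
The invariant is again preserved.
At the end, setting $\eps=0$ gives $J\bmod x^{3q}$.

We obtain the values $r_{i,l}$ by divide and conquer on $i$.
To process a range of $2\ell$ exponents, we first process its lower half.
We then add the contribution of that half to the values $r_{i,l}$ of the upper half, by one application of Lemma~\ref{lem:cauchy} modulo $x^{2\ell}$.
Finally we process the upper half.
For a single exponent $i$, the remaining contribution to $r_{i,l}$ is $\sum_{j<l}m_j(v_l-v_j)[x^i]X_j$, with $m_0+\eps$ in place of $m_0$.
Two running sums provide it for all $l$ in $\rmO(d+1)$ operations.
The total number of operations is $\tO((d+1)q)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

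We have shown that the exact Shapley--Shubik index of a given player can be computed in $\tO(n^{7/4}q)$ bit operations, although the table of coalition counts can have $\Omega(n^2q)$ bits.
For distinct weights between $1$ and $q$, the bounds are $\tO(n^{3/2}q)$ for one player and $\tO(n^{5/3}q)$ for all players.

These are bounds on bit operations.
We do not claim to reduce the number of arithmetic operations in~\cite{KT}, and we have not optimized the logarithmic factors.
Our bound for all players gives a polynomial saving only if every weight is held by at most $n^{1-\Omega(1)}$ players.

Two questions remain.
The first is whether all indices of an arbitrary game can be computed in $\tO(n^{2-c}q)$ bit operations for some $c>0$.
The second is whether the index of one player can be computed in $\tO(nq)$ bit operations, which is the bound that~\cite{KT} gives for the Banzhaf index.

\begin{thebibliography}{99}

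\bibitem{AK}
Aomoto, K., Kita, M.: Theory of Hypergeometric Functions. Springer (2011)

\bibitem{BCCLX}
Bostan, A., Chen, S., Chyzak, F., Li, Z., Xin, G.: Hermite reduction and creative telescoping for hyperexponential functions. In: ISSAC (2013)

\bibitem{BCOSSS}
Bostan, A., Chyzak, F., Ollivier, F., Salvy, B., Schost, \'E., Sedoglavic, A.: Fast computation of power series solutions of systems of differential equations. In: SODA (2007)

\bibitem{Brent}
Brent, R.P.: Fast multiple-precision evaluation of elementary functions. Journal of the ACM \textbf{23}(2), 242--251 (1976)

\bibitem{DengP}
Deng, X., Papadimitriou, C.H.: On the complexity of cooperative solution concepts. Mathematics of Operations Research \textbf{19}(2), 257--266 (1994)

\bibitem{GG}
von zur Gathen, J., Gerhard, J.: Modern Computer Algebra, 3rd edn. Cambridge University Press (2013)

\bibitem{Gerasoulis}
Gerasoulis, A.: A fast algorithm for the multiplication of generalized Hilbert matrices with vectors. Mathematics of Computation \textbf{50}, 179--188 (1988)

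\bibitem{JinWu}
Jin, C., Wu, H.: A simple near-linear pseudopolynomial time randomized algorithm for subset sum. In: SOSA (2019)

\bibitem{JohP}
Johansson, F.: Efficient implementation of the Hardy--Ramanujan--Rademacher formula. LMS Journal of Computation and Mathematics \textbf{15}, 341--359 (2012)

\bibitem{JohJ}
Johansson, F.: Computing isolated coefficients of the $j$-function. arXiv:2011.14671 (2020)

\bibitem{KT}
Kakimura, N., Terai, Y.: Computing power indices in weighted majority games with formal power series. arXiv:2511.14995 (2025)

\bibitem{KW}
Klinz, B., Woeginger, G.J.: Faster algorithms for computing power indices in weighted voting games. Mathematical Social Sciences \textbf{49}(1), 111--116 (2005)

\bibitem{KX}
Koiliaris, K., Xu, C.: A faster pseudopolynomial time algorithm for subset sum. In: SODA (2017). arXiv:1507.02318

\bibitem{MannShapley}
Mann, I., Shapley, L.S.: Values of Large Games, VI: Evaluating the Electoral College Exactly. RAND Corporation (1962)

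\bibitem{Matsui}
Matsui, T., Matsui, Y.: A survey of algorithms for calculating power indices of weighted majority games. Journal of the Operations Research Society of Japan \textbf{43}(1), 71--86 (2000)

\bibitem{Quadra}
Mohammadi, M., Reznikov, G., Sinitcyn, P., Muandet, K., Chau, S.L.: QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870 (2026)

\bibitem{Moroz}
Moroz, G.: New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems. In: FOCS (2021). arXiv:2106.02505

\bibitem{Owen}
Owen, G.: Multilinear extensions of games. Management Science \textbf{18}(5), 64--79 (1972)

\bibitem{Sarpe}
Sarpe, I., Georgakopoulos, T., Gionis, A.: Exact power indices for plurality-voting ensembles. arXiv:2610.17980 (2026)

\bibitem{ShapleyShubik}
Shapley, L.S., Shubik, M.: A method for evaluating the distribution of power in a committee system. American Political Science Review \textbf{48}(3), 787--792 (1954)

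\bibitem{Uno}
Uno, T.: Efficient computation of power indices for weighted majority games. In: ISAAC. LNCS, vol.~7676, pp. 679--689 (2012)

\end{thebibliography}

\end{document}
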